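\documentclass[12pt]{amsart}
\usepackage[english]{babel}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Control by Short Bursts]
{Approximate Control of the Wave Equation by Short Boundary Bursts: A Wave Front Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the wave equation in dimension $d\geq 2$, with a Dirichlet boundary control which acts only in bursts. In every bounded convex domain which is not of constant width we find two boundary points with the following property. Controls acting in turn on arbitrarily small neighborhoods of these points give approximate controllability in any time greater than twice the diameter, provided the pauses are short enough. The bursts may be arbitrarily brief, so the total time of action may be arbitrarily small. This is false for a string and for a ball.\\
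The result follows from a unique continuation theorem for boundary sets which are disconnected in time. We also treat moving supports and work out several examples.
\end{abstract}

\maketitle

\section{INTRODUCTION}
\label{s:intro}
Boundary control of waves is best understood when the control is supported in a cylinder $\Gamma\times(0,T)$. Exact controllability then depends on the behavior of the rays (see \cite{Lions}, \cite{BLR}). Approximate controllability holds for every nonempty open $\Gamma$ and large $T$, by the theorem of Holmgren and John \cite{John}; see \cite{Tataru} for variable coefficients.

Agresti, Andreucci and Loreti \cite{AAL1}, \cite{AAL2} let the support switch, having in mind actuators which cannot work for long without rest. Their multiplier method yields exact controllability in a time which grows with every switch, and \cite{AAL2} closes with the problem of arbitrarily small switch times in several dimensions. A ray condition for variable supports was given in \cite{LLTT}; for later work on moving and space-time observation sets see \cite{Letrouit}, \cite{HKT}, \cite{NX}.

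As far as we know, in several dimensions unique continuation in finite time from a variable boundary support has been available in two cases only: when an observability inequality holds, and when Holmgren's theorem can be applied along a long timelike curve. Short bursts fall under neither case. Most rays miss them, and Holmgren's theorem only shows that an unobserved wave vanishes in a thin layer around each burst. For a string short bursts do fail, since the total time of action must be at least twice the length (see \cite{AAL2}).

In this paper we show that in dimension $d\geq2$ no such lower bound holds, outside special geometries. The main result (Theorem \ref{t:alternating} with Proposition \ref{p:chords}) applies to convex domains, and to plane $C^2$ domains with connected boundary, except the bodies of constant width. It gives approximate controllability from two suitably placed, arbitrarily small patches. The only requirement on the schedule is that each patch is activated often enough, and the control time does not depend on the number of switches. Thus we answer the approximate version of the problem in \cite{AAL2} for these domains and patches. Exact controllability is in general impossible with short bursts, and for the ball even approximate controllability fails (see Subsection \ref{ss:role}).

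The idea is that a wave which hides in a pause has a sharp front on the boundary. This front emits analytic singularities, which reach the second patch during a whole interval of time and therefore meet a burst. The link between supports and analytic singularities is due to H\"ormander and to Sato, Kawai and Kashiwara (see \cite[Chapter 8]{Hormander}). Its use along a moving family of surfaces comes from the support theorems for Radon transforms in \cite{BQ}, \cite{AQ}. Our main tool is a version of this link at a boundary which is merely Lipschitz.

We shall use the following notations.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\geq2$, is a bounded domain, convex \textit{or} of class $C^2$. We write $\nu$ for its outer normal, $d\Gamma$ for the surface measure, and $\Box=\partial_t^2-\Delta$.
\item For a connected open set $O$, $d_O$ is the infimum of the lengths of the paths in $O$ joining two points; $d_\Omega$ extends to $\overline\Omega$. We set
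\[
R(x)=\sup_{y\in\Omega}d_\Omega(x,y)\,,\qquad D=\max_{\partial\Omega}R\,.
\]
If $\Omega$ is convex, $D$ is its diameter.
\item The support $\Sigma$ is an open subset of $\partial\Omega\times(0,T)$.
\item A set $E\subset\R$ is \textit{$\tau$-dense} if it is open and meets every closed interval of length $\tau$. Its measure may be arbitrarily small.
\end{itemize}

\begin{definition}[Approximate controllability]
The system
\begin{equation}
\label{control}
\begin{cases}
\Box w=0\,,& \text{in }\Omega\times(0,T)\,,\\
w=f\,,&\text{on }\Sigma\,,\\
w=0\,,&\text{on }(\partial\Omega\times(0,T))\setminus\Sigma\,,
\end{cases}
\end{equation}
is approximately controllable from $\Sigma$ if, for any initial state in $L^2(\Omega)\times H^{-1}(\Omega)$, the final states $(w(T),w_t(T))$ obtained with $f\in L^2(\Sigma)$ are dense in this space.
\end{definition}

Solutions of (\ref{control}) are defined by transposition against the \textit{mild solutions}, that is, the real functions
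\[
u\in C(\R;H^1_0(\Omega))\cap C^1(\R;L^2(\Omega))\quad\text{with}\quad\Box u=0\ \text{ in }\Omega\times\R\,.
\]
These satisfy $\partial_\nu u\in L^2_{\rm loc}(\partial\Omega\times\R)$; see \cite{Lions}, and \cite[Theorem 2.2]{AAL2} for convex domains. By the usual duality, approximate controllability is equivalent to the next property.

\begin{definition}[Unique continuation]
Unique continuation holds from $\Sigma$ if $u=0$ is the only mild solution with $\partial_\nu u=0$ on $\Sigma$.
\end{definition}

We always extend $u$ by zero outside $\Omega$. Then $\Box u=\partial_\nu u\,d\Gamma\,dt$ in $\R^{d+1}$, and we set
\[
F:=\supp\partial_\nu u=\supp\Box u\subset\partial\Omega\times\R\,.
\]
Our task is to prove that $F\cap\Sigma=\emptyset$ implies $u=0$.

A \textit{ray} with velocity $\omega$, $|\omega|=1$, is a line $s\mapsto(x+s\omega,t+s)$. A real distribution is \textit{singular} at a point in the direction $\omega$ if the covectors $\pm(\omega,-1)$ belong to its analytic wave front set there. Otherwise it is \textit{regular} in that direction. We need three known facts.

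\begin{proposition}
\label{p:known}
Let $v$ be a real distribution.
\begin{itemize}
\item[i)] Let $O\subset\R^d$ be open and connected, $y\in O$, and $-\infty\leq a<b$. If $\Box v=0$ in $O\times(a,b)$ and $v=0$ near $\{y\}\times(a,b)$, then $v=0$ where $d_O(x,y)<\min\{t-a,b-t\}$.
\item[ii)] In an open set where $\Box v=0$, the function $v$ is analytic near each point at which it is regular in all directions. Along a segment of a ray in this set, $v$ is singular in the direction of the ray either everywhere or nowhere.
\item[iii)] Let a ray meet $\partial\Omega$ transversally at a point near which $\partial\Omega$ is real analytic. A mild solution is singular along the incoming ray if and only if it is singular along the reflected one.
\end{itemize}
\end{proposition}

Here i) is the Holmgren--John theorem \cite{John}. For ii) see \cite[Sections 8.4 and 8.6]{Hormander}, and for iii) see \cite{Schapira}, \cite{Sjostrand}. Part iii) enters only Theorem \ref{t:variable} and its consequences.

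\begin{corollary}
\label{c:john}
Let $u$ be a mild solution.
\begin{itemize}
\item[i)] Every point of $\supp u$ lying on $\partial\Omega\times\R$ belongs to $F$.
\item[ii)] If $x_0\in\partial\Omega$, $b-a>2R(x_0)$ and $F$ misses $\{x_0\}\times(a,b)$, then $u=0$.
\end{itemize}
\end{corollary}
\begin{proof}
Near a boundary point outside $F$ we have $\Box u=0$, and $u=0$ outside $\Omega$. Proposition \ref{p:known} i), applied in a small ball, shows that $u=0$ near that point. This proves i). For ii), apply the same proposition with $O=\Omega$, with $y$ close to $x_0$, and with a slightly shorter time interval. It gives $u=0$ for all $t$ near $(a+b)/2$.
\end{proof}

We say that a unit vector $\omega$ \textit{enters} $\Omega$ at $x_*\in\partial\Omega$ if, taking $\omega$ as the upward vertical, $\Omega$ is near $x_*$ the region above a Lipschitz graph. This holds if $\Omega$ is $C^2$ and $\omega\cdot\nu<0$. It also holds if $\Omega$ is convex and $\omega$ points from $x_*$ to a point of $\Omega$. We can now prove the lemma on which all our theorems rest.

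\begin{lemma}[A front emits singularities]
\label{l:front}
Let $u$ be a mild solution, let $(x_*,t_*)\in F$, and let $\omega$ enter $\Omega$ at $x_*$. Assume that, for one choice of the sign and some $C>0$,
\begin{equation}
\label{onesided}
\pm\big(t-t_*-\omega\cdot(x-x_*)\big)\geq-C|x-x_*|^2
\end{equation}
for all $(x,t)\in F$ near $(x_*,t_*)$. Then $u$ is singular in the direction $\omega$ at $(x_*+r\omega,t_*+r)$, for all small $r>0$.
\end{lemma}
\begin{proof}
Let $(x_*,t_*)=(0,0)$ and $\gamma(r)=(r\omega,r)$. The change $(t,\omega)\mapsto(-t,-\omega)$ exchanges the two signs in (\ref{onesided}). So we may assume the plus sign, if we allow $\Omega$ to lie either above or below the graph. We must then prove that $u$ is singular along the half of $\gamma$ which lies in $\Omega\times\R$, near the origin.

\textbf{Step 1} We isolate the wave emitted near the origin. Write $x=x'+h\omega$ with $x'\perp\omega$. On $\partial\Omega$, near $0$, we have $|x|\leq L|x'|$ for some $L$. Fix $s>0$ so small that $3sCL^2<1$ and that the graph describes $\partial\Omega$ for $|x|<2s$. Put $y=s\omega$. For $|x|\leq s/2$,
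\[
|x-y|-(s-h)=\frac{|x'|^2}{|x-y|+s-h}\geq\frac{|x'|^2}{3s}\,.
\]
Let $\mu=\chi\,\Box u$, where $\chi$ is a smooth real cutoff with small support, equal to $1$ near the origin. By (\ref{onesided}), on $\supp\mu$ we have
\[
t+|x-y|-s\geq\Big(\frac1{3s}-CL^2\Big)|x'|^2\,.
\]
If $x'=0$, then $x=0$ and the left hand side equals $t$. Hence
\begin{equation}
\label{cone}
t+|x-y|>s\qquad\text{on }\supp\mu\setminus\{(0,0)\}\,.
\end{equation}
Let $v$ be the solution of $\Box v=\mu$ in $\R^{d+1}$ which vanishes for very negative $t$. Since $\mu\in L^2(\R;H^{-1}(\R^d))$, we have $v\in C(\R;L^2(\R^d))$. By (\ref{cone}) and the finite speed of propagation, $v=0$ in the open cone $\{t+|x-y|<s\}$, whose vertex is $\gamma(s)$.

We claim that $v$ is singular at $\gamma(s)$ in the direction $\omega$. In the next two steps we assume the contrary.

\textbf{Step 2} By (\ref{cone}), a backward ray from $\gamma(s)$ with velocity different from $\omega$ misses $\supp\mu$. It also reaches the region where $v=0$. By Proposition \ref{p:known} ii), $v$ is regular at $\gamma(s)$ in all directions, hence analytic near $\gamma(s)$. As $v$ vanishes in the cone, it vanishes near the vertex. So $v=0$ near $\{y\}\times(-\infty,s+2\rho)$ for some $\rho>0$.

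Let $O$ be the component of $\R^d\setminus\partial\Omega$ containing $y$. If $x$ is close to $0$ and above the graph, the broken line through $x$, $x+s\omega$, $y$ shows that $d_O(x,y)\leq s+|x|$. After decreasing $\rho$, Proposition \ref{p:known} i) gives
\begin{equation}
\label{above}
v=0\quad\text{above the graph, for }|x|<\rho\,,\ t<\rho\,.
\end{equation}

\textbf{Step 3} By (\ref{cone}), $t+|x|>0$ on $\supp\mu\setminus\{(0,0)\}$. So there is $\delta>0$ such that
\[
\supp\mu\cap\{t+|x|\leq2\delta\}\subset\{|x|<\rho/2\,,\ t<\rho/2\}\,.
\]
Let $V$ be a mollification of $v$ in time, with radius less than $\min\{\delta,\rho/4\}$. Then $\Box V=g\,d\Gamma\,dt$ with $g\in C^\infty(\R;L^2(\partial\Omega))$, and the equation gives $V\in C^\infty(\R;H^1(\R^d))$. By (\ref{above}), the trace of $V_t$ vanishes on $\supp g\cap\{t+|x|\leq\delta\}$.

Take $\theta=\vartheta(t+|x|)$, where $\vartheta\geq0$ is smooth, nonincreasing, and positive exactly on $(-\infty,\delta)$. Since $|\nabla\theta|=-\theta_t$ almost everywhere,
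\[
\frac{d}{dt}\,\frac12\int_{\R^d}\theta\,\big(V_t^2+|\nabla V|^2\big)\,dx\leq\int_{\partial\Omega}\theta\,g\,V_t\,d\Gamma=0\,.
\]
Thus $V=0$ for $t+|x|<\delta$, and in the limit the same holds for $v$. Then $\mu=0$ near the origin, which contradicts $(0,0)\in F$. The claim is proved.

\textbf{Step 4} By Proposition \ref{p:known} ii), $v$ is singular along $\gamma$ for $0<r\leq s$. It is regular along $\gamma$ for $r<0$, because this half line misses $\supp\mu$ by (\ref{cone}). On the other hand $\Box(u-v)=0$ near the origin, so there $u-v$ is singular on both halves of $\gamma$ or on neither.

If $\Omega$ lies above the graph, then $u-v=-v$ near $\gamma(r)$ for small $r<0$. So $u-v$ is regular on both halves, and $u$ is singular for $r>0$. If $\Omega$ lies below the graph, then $u-v=-v$ near $\gamma(r)$ for small $r>0$. So $u-v$ is singular on both halves, and $u$ is singular for $r<0$.
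\end{proof}

\section{ALTERNATING OBSERVATION}
\label{s:alternating}
Let $\Gamma_0,\Gamma_1$ be open subsets of $\partial\Omega$, and let $E_0,E_1$ be $\tau$-dense. The supports we have in mind are
\begin{equation}
\label{Sigma alt}
\Sigma=\bigcup_{j=0,1}\Gamma_j\times\big(E_j\cap(0,T)\big)\,.
\end{equation}
If $E_0\cap E_1=\emptyset$, at most one patch is active at each time. It costs nothing to be more general. We say that $\Sigma$ \textit{sweeps $\Gamma$ with period $\tau$} if, for every closed interval $I\subset(0,T)$ of length $\tau$, it contains the graph of a continuous function $\Gamma\to I$. The set (\ref{Sigma alt}) sweeps both $\Gamma_0$ and $\Gamma_1$.

\begin{definition}[One-way chord]
A pair $(x_0,y_0)$ of distinct points of $\partial\Omega$ is a one-way chord in either of the following cases, where extrema are taken on $\partial\Omega$:
\begin{itemize}
\item $x_0$ is a strict local minimum point of $|\cdot-y_0|$, but $y_0$ is not a local minimum point of $|x_0-\cdot|$;
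\item $x_0$ is a strict local maximum point of $|\cdot-y_0|$, but $y_0$ is not a local maximum point of $|x_0-\cdot|$.
\end{itemize}
If $\Omega$ is not convex, we also require that the open segment from $x_0$ to $y_0$ lies in $\Omega$ and is not tangent to $\partial\Omega$ at $y_0$.
\end{definition}

\begin{theorem}[Alternating unique continuation]
\label{t:alternating}
Let $(x_0,y_0)$ be a one-way chord, let $\Gamma_0\ni x_0$ and $\Gamma_1\ni y_0$ be open in $\partial\Omega$, and let
\[
T>2R(x_0)\,.
\]
Then there exists $\tau>0$ such that (\ref{control}) is approximately controllable from every $\Sigma$ which sweeps $\Gamma_0$ and $\Gamma_1$ with period $\tau$. In particular this holds for (\ref{Sigma alt}), for all $\tau$-dense sets $E_0,E_1$.
\end{theorem}

\begin{proposition}[Existence of one-way chords]
\label{p:chords}
Let $\Omega$ be convex, or a plane $C^2$ domain with connected boundary. If $\overline\Omega$ is not a convex body of constant width, then $\Omega$ has a one-way chord.
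\end{proposition}

In all these domains Theorem \ref{t:alternating} applies for every $T>2D$. We postpone the proof of the proposition, and begin with an elementary lemma. In it, $M(z)$ should be read as the first arrival time at $z$ of the signals emitted after a burst.

\begin{lemma}
\label{l:arrival}
Let $B$ be a compact neighborhood of $x_0$ in $\partial\Omega$, let $Z$ be a metric space, $z_0\in Z$, and $S\in C(B\times Z)$. Put $S_0=S(x_0,z_0)$, and assume that for some $m>0$
\begin{equation}
\label{cap}
\begin{gathered}
S(\cdot,z_0)\geq S_0\ \text{ on }B\,,\qquad S(\cdot,z_0)\geq S_0+4m\ \text{ on }\partial B\,,\\
|S(x,z)-S(x,z_0)|\leq m\ \text{ on }B\times Z\,,
\end{gathered}
\end{equation}
where $\partial B$ is the boundary relative to $\partial\Omega$. Let $G\subset\partial\Omega\times\R$ be a closed set which contains $(x_0,t_0)$ and misses the graph of a continuous $\psi:B\to[t_0-\tau,t_0]$, where $\tau\leq m$.

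Then there exists $M\in C(Z)$ such that each $M(z)$ is the value of $t+S(x,z)$ at a point of local minimum on $G$, with $x$ interior to $B$, and
\begin{equation}
\label{M}
M(z_0)\geq t_0+S_0-\tau\,,\qquad M(z)\leq t_0+S(x_0,z)\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $M(z)$ be the minimum of $t+S(x,z)$ on
\[
K=\{(x,t)\in G\,|\,x\in B\,,\ t\geq\psi(x)\}\ni(x_0,t_0)\,.
\]
Continuity and (\ref{M}) are clear. At a point of $K$ with $x\in\partial B$,
\[
t+S(x,z)\geq t_0+S_0+2m>t_0+S(x_0,z)\,,
\]
so such a point is not a minimizer. Moreover $t>\psi(x)$ on $K$. Hence every minimizer is a point of local minimum on $G$.
\end{proof}

Changing the signs of $t$ and $S$ we obtain a version for maxima. There $\psi$ takes values in $[t_0,t_0+\tau]$, and (\ref{M}) becomes $M(z_0)\leq t_0+S_0+\tau$ and $M(z)\geq t_0+S(x_0,z)$.

\begin{proof}[Proof of Theorem \ref{t:alternating}]
We first treat the case of a minimum. Let $\ell=|x_0-y_0|\leq R(x_0)$.

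\textbf{Step 1} We choose $\tau$. Set
\[
S(x,y)=|x-y|\,,\qquad Z=\{y\in\overline\Omega\,|\,|y-y_0|<m\}\,,\qquad z_0=y_0\,.
\]
If $B\subset\Gamma_0$ and then $m$ are small enough, (\ref{cap}) holds. We may also assume that, for $x\in B$ and $y\in Z\cap\Omega$, the segment $(x,y]$ lies in $\Omega$ and its direction enters $\Omega$ at $x$. This is automatic if $\Omega$ is convex. Otherwise it holds because the chord is normal at $x_0$ and transversal at $y_0$.

Since $y_0$ is not a local minimum point, there is a path in $Z\cap\Gamma_1$ from $y_0$ to a point $y_1$ with $|x_0-y_1|=\ell-\eta$ and $\eta>0$. Fix $\tau>0$ such that
\[
\tau\leq m\,,\qquad 2\tau\leq\eta\,,\qquad R(x_0)+2\tau<T/2\,.
\]

\textbf{Step 2} Let $F\cap\Sigma=\emptyset$, and suppose that $(x_0,t_0)\in F$ with $\tau<t_0\leq T/2$. Since $\Sigma$ sweeps $\Gamma_0$, Lemma \ref{l:arrival} applies with $G=F$. Let $y\in Z\cap\Omega$, and let $(x_*,t_*)$ be the corresponding point of local minimum. By Taylor's formula, (\ref{onesided}) holds with $\omega=(y-x_*)/|y-x_*|$. By Lemma \ref{l:front} and Proposition \ref{p:known} ii), $u$ is singular at $(y,M(y))$, so this point belongs to $\supp u$. Letting $y$ tend to the boundary and using Corollary \ref{c:john} i), we get
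\begin{equation}
\label{transport}
(y,M(y))\in F\qquad\text{for all }y\in Z\cap\partial\Omega\,.
\end{equation}

The interval $I=[t_0+\ell-2\tau,\,t_0+\ell-\tau]$ lies in $(0,T)$. So $\Sigma$ contains the graph of a continuous $\psi_1:\Gamma_1\to I$. By (\ref{M}), $M-\psi_1$ is nonnegative at $y_0$ and nonpositive at $y_1$. It therefore vanishes at some point of the path, and (\ref{transport}) contradicts $F\cap\Sigma=\emptyset$.

\textbf{Step 3} The hypothesis on $\Sigma$ is invariant under $t\mapsto T-t$. Hence $F$ misses $\{x_0\}\times(\tau,T-\tau)$, and $u=0$ by Corollary \ref{c:john} ii).

In the case of a maximum we take $|x_0-y_1|=\ell+\eta$ and $I=[t_0+\ell+\tau,\,t_0+\ell+2\tau]$. We then use the second version of Lemma \ref{l:arrival} and the minus sign in (\ref{onesided}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:chords}]
Let first $\Omega$ be convex. The function $R(y)=\max_{x\in\overline\Omega}|x-y|$ is convex on $\R^d$ and less than $D$ in $\Omega$. If $R$ is constant on $\partial\Omega$, then $R>D$ outside $\overline\Omega$. So no point can be added to $\overline\Omega$ without increasing the diameter, and this characterizes constant width (see \cite[Chapter 7]{Eggleston}).

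Thus $R$ is not constant on $\partial\Omega$. By Rademacher's theorem there is a point $y_0$ at which $\partial\Omega$ has a tangent plane and $R|_{\partial\Omega}$ has a nonzero tangential gradient. Let $x_0$ be a farthest point from $y_0$, and let $e=(y_0-x_0)/R(y_0)$. The function $R-|x_0-\cdot|$ is minimal at $y_0$, so the tangential part of $e$ equals that gradient. Since $|e|=1$ and $e\cdot\nu(y_0)\geq0$, this determines $e$. Hence $x_0$ is the only farthest point from $y_0$, while $y_0$ is not critical for $|x_0-\cdot|$. So $(x_0,y_0)$ is a one-way chord.

Let now $\Omega$ be plane and not convex, and suppose that it has no one-way chord. Let $\kappa$ be the curvature, positive where $\Omega$ is convex. Let $y(x)=x-\ell(x)\nu(x)$ be the first boundary point on the inner normal at $x$. The function $\ell$ is positive and lower semicontinuous. The set $A=\{\ell\kappa<1\}$ is not empty, and each $x\in A$ is a strict local minimum point of $|\cdot-y(x)|$. So the chord from $x\in A$ is either normal or tangent at $y(x)$.

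It cannot be tangent. Indeed $(x',r)\mapsto x'-r\nu(x')$ gives $C^1$ coordinates near $y(x)$. In them the boundary would be a graph $x'=k(r)$, with $k(r)\neq x$ for $r<\ell(x)$. By Sard's theorem there are regular values $x'=k(r)$, $r<\ell(x)$, tending to $x$. By semicontinuity $\ell(x')\to\ell(x)$. Then eventually $x'\in A$, and its chord is transversal but nearly tangent at its end, which we have excluded.

So all chords from $A$ are normal at both ends. It follows that $A$ is open, and that $\ell$ equals a constant $c$ on a given component of $A$. Differentiating $\nu(y(x))=-\nu(x)$ there, we find
\[
\big(1-c\kappa(x)\big)\big(1-c\kappa(y(x))\big)=1\,.
\]
Thus $1-c\kappa$ is bounded away from zero on the component. At a limit point we have $c\kappa<1$ and $\ell\leq c$, so this point is in $A$. Hence the component is all of $\partial\Omega$. Now $x\mapsto y(x)$ is an involution of $\partial\Omega$ which multiplies arc length by $1-c\kappa$. This forces $\int_{\partial\Omega}\kappa\,d\Gamma=0$, whereas the integral is $2\pi$.
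\end{proof}

\subsection{The role of the hypotheses.}
\label{ss:role}
The conclusion of Theorem \ref{t:alternating} cannot be improved to exact controllability. Let $\Omega$ be smooth and strictly convex, and let the closure of the set of active times have measure less than $D$. Then a ray bouncing along a diameter can be timed so as to miss $\overline\Sigma$, and Gaussian beams along it violate the observability inequality (see \cite{Ralston}).

Nor can the geometric hypothesis be dropped, even if the whole boundary is used.

\begin{proposition}[Failure in the ball]
\label{p:ball}
Let $\Omega$ be the unit ball of $\R^d$. For all $T,\tau>0$ there is a $\tau$-dense set $E$ such that unique continuation fails from $\partial\Omega\times(E\cap(0,T))$.
\end{proposition}
\begin{proof}
Let $\lambda_k=-\lambda_{-k}$, $k\geq1$, be the positive zeros of the Bessel function $J_{d/2-1}$. By Rellich's identity, the normal derivatives of the complex radial solutions of finite energy are the sums $Ac=\sum_{k\neq0}c_ke^{i\lambda_kt}$ with $c\in\ell^2$. Recall that $\lambda_k=\pi(k+\sigma)+O(1/k)$, where $\sigma=(d-3)/4$.

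Choose $t_0,\dots,t_N\in(0,T)$, distinct modulo $2$, such that $t_1,\dots,t_N$ cut $(0,T)$ into pieces shorter than $\tau$. Let $I_j\ni t_j$ be small disjoint open intervals, with union $U$, such that $\overline U-\overline U$ misses $2\Z\setminus\{0\}$. Regard $A$ as an operator into $L^2(U)$. Replacing $\lambda_{\pm k}$ by $\pm\pi(k+\sigma)$ changes it by a Hilbert--Schmidt operator. Moreover, outside $2\Z\setminus\{0\}$,
\[
\sum_{k\geq1}2\cos\big(\pi(k+\sigma)r\big)=2\delta_0(r)-\cos(\pi\sigma r)-\sin(\pi\sigma r)\cot(\pi r/2)\,,
\]
and the last two terms are bounded on $U-U$. Hence $AA^*-2\,{\rm Id}$ is compact, and the range of $A$ has finite codimension. So the range contains a nonzero function which vanishes outside $I_0$. Take its real or imaginary part, and $E=I_1\cup\dots\cup I_N\cup(\R\setminus[0,T])$.
\end{proof}

\section{VARIABLE OBSERVATION}
\label{s:variable}
We now let each burst reach the point $x$ with a delay $\varphi(x)$, where $\varphi\in C(\partial\Omega)$. For an open set $\Gamma\subset\partial\Omega$ and a $\tau$-dense set $E$, define
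\[
\Sigma_\varphi(\Gamma,E)=\{(x,t)\in\Gamma\times(0,T)\,|\,t-\varphi(x)\in E\}\,.
\]
For $\varphi=0$ these are the bursts of Section \ref{s:alternating}. In general the support consists of bands, as thin as we please, moving with speed $1/|\nabla\varphi|$. Gradients on $\partial\Omega$ are tangential.

We also allow reflections, so that a single patch may suffice. Consider a billiard path in $\Omega$ of length $\ell_0$, from $x_0\in\partial\Omega$ to $y_0\in\partial\Omega$, with finitely many reflections. We call it \textit{admissible} if:
\begin{itemize}
\item it meets $\partial\Omega$ only transversally, and $\partial\Omega$ is real analytic near the reflection points;
\item $\partial\Omega$ and $\varphi$ are $C^\infty$ near $x_0$ and $y_0$;
\item the tangential part of its initial unit velocity is $\nabla\varphi(x_0)$.
\end{itemize}
For $x$ near $x_0$ and a small tangent vector $p$, consider the nearby path which leaves $x$ with tangential velocity $\nabla\varphi(x)+p$. Let $\ell$ be its length, $y$ its end point and $q$ its final tangential velocity. We set
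\[
H(x,p)=\varphi(x)+\ell-\varphi(y)\,.
\]
By the first variation of length,
\begin{equation}
\label{dH}
dH=(q-\nabla\varphi(y))\cdot dy-p\cdot dx\,.
\end{equation}

\begin{theorem}[Variable support unique continuation]
\label{t:variable}
Let $\Gamma_0,\Gamma_1\subset\partial\Omega$ be open, possibly equal. Assume that there is an admissible path from $x_0\in\Gamma_0$ to $y_0\in\Gamma_1$ such that
\begin{equation}
\label{twist}
\nabla_xH(x_0,0)\cdot\nabla_pH(x_0,0)\neq0\,,
\end{equation}
and let $T>\ell_0+2R(x_0)$. Then there exists $\tau>0$ such that (\ref{control}) is approximately controllable from $\Sigma=\Sigma_\varphi(\Gamma_0,E_0)\cup\Sigma_\varphi(\Gamma_1,E_1)$, for all $\tau$-dense sets $E_0,E_1$.
\end{theorem}
\begin{proof}
\textbf{Step 1} We construct a substitute for the distance $|x-y|$. Call $a$ and $b$ the two vectors in (\ref{twist}), in this order, and put $H_0=H(x_0,0)$. Take coordinates $x=(x_1,x')$ on $\partial\Omega$, centered and orthonormal at $x_0$, with $b=|b|e_1$. Regard $p$ as a covector. For $\lambda\in\R$ and a small real parameter $z$, consider the problem
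\begin{equation}
\label{HJ}
S=H(x,-\nabla_xS)\,,\qquad S|_{x_1=0}=H_0+z+\frac\lambda2|x'|^2\,.
\end{equation}
It is noncharacteristic because $b\neq0$. So it has a smooth solution $S(x,z)$ near $(0,0)$ with $\nabla_xS(0,0)=0$ (see \cite[Section 3.2]{Evans}).

Differentiating (\ref{HJ}) we find $\partial_1\partial_jS(0,0)=a_j/|b|$. These numbers do not depend on $\lambda$, and $a_1\neq0$ by (\ref{twist}). The remaining block of the Hessian is $\lambda\,{\rm Id}$. If $|\lambda|$ is large and $\lambda a_1>0$, then $x_0$ is a strict local extremum point of $S(\cdot,0)$. Note also that $S(x_0,z)=H_0+z$.

\textbf{Step 2} Fix $\varepsilon>0$ with $T-\ell_0-2\varepsilon>2R(x_0)$. Choose $B\subset\Gamma_0$, $m$ and $Z=[-\eta,\eta]$ so that one of the two versions of Lemma \ref{l:arrival} applies with $z_0=0$. Choose them so small that, for $(x,z)\in B\times Z$, the path with $p=-\nabla_xS(x,z)$ ends at a point $y\in\Gamma_1$, and
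\[
|\varphi(x)-\varphi(x_0)|\leq\varepsilon/2\,,\qquad|\varphi(y)-\varphi(y_0)|\leq\varepsilon/2\,.
\]
Let $\tau=\min\{m,\eta/2,\varepsilon/4\}$.

Let $F\cap\Sigma=\emptyset$, and suppose that $(x_0,t_0)\in F$ with $\varepsilon<t_0<T-\ell_0-\varepsilon$. We apply Lemma \ref{l:arrival} to
\[
G=\{(x,t-\varphi(x))\,|\,(x,t)\in F\}
\]
at the point $(x_0,\sigma_0)$, where $\sigma_0=t_0-\varphi(x_0)$, taking for $\psi$ a constant in $E_0$. By (\ref{M}), the range of $M$ contains a closed subinterval of length $\tau$ of $[\sigma_0+H_0-2\tau,\,\sigma_0+H_0+2\tau]$. Choose $z$ such that $M(z)$ belongs to this subinterval and to $E_1$.

Now $M(z)$ is the value of $t-\varphi(x)+S(x,z)$ at a point $(x_*,t_*)$ of local extremum on $F$. Let $\omega$ be the inward unit vector at $x_*$ with tangential part $\nabla\varphi-\nabla_xS$. Since $\nu(x_*)\cdot(x-x_*)=O(|x-x_*|^2)$ on $\partial\Omega$, condition (\ref{onesided}) holds. By Lemma \ref{l:front} and Proposition \ref{p:known} ii)--iii), $u$ is singular along the whole path. Hence $(y,t_*+\ell)\in F$ by Corollary \ref{c:john} i). But (\ref{HJ}) gives
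\[
t_*+\ell-\varphi(y)=t_*-\varphi(x_*)+S(x_*,z)=M(z)\in E_1\,.
\]
Moreover $t_*+\ell$ differs from $t_0+\ell_0$ by at most $\varepsilon$, so it lies in $(0,T)$. Thus $(y,t_*+\ell)\in\Sigma$, a contradiction. Corollary \ref{c:john} ii) now gives $u=0$.
\end{proof}

For a generic delay no condition on the patch is left, as in Holmgren's theorem.

\begin{theorem}[Arbitrary patch, generic delay]
\label{t:generic}
Let $\Omega$ be convex with real analytic boundary, and let $\Gamma\subset\partial\Omega$ be open and nonempty. For every $\varphi$ in an open dense subset of $\{\varphi\in C^\infty(\partial\Omega)\,|\,|\nabla\varphi|<1\}$ there exist $T,\tau>0$, depending on $\varphi$, such that (\ref{control}) is approximately controllable from $\Sigma_\varphi(\Gamma,E)$ for all $\tau$-dense sets $E$.
\end{theorem}
\begin{proof}
The hypothesis of Theorem \ref{t:variable}, with $\Gamma_0=\Gamma_1=\Gamma$, is open in $\varphi$. We prove that it is dense.

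The domain is strictly convex, so the billiard map is an analytic, volume preserving diffeomorphism of the open unit ball bundle of $\partial\Omega$. Let $y_n(x,\xi)$ be the base point of the $n$-th iterate of $(x,\xi)$. For $y\neq x$, a longest inscribed broken line with $n$ links from $x$ to $y$ is a billiard path. Hence the range of $y_n(x,\cdot)$ has positive measure. By Sard's theorem and analyticity, $\partial_\xi y_n$ is invertible almost everywhere. Consequently $y_n\neq x$ almost everywhere.

By Poincar\'e's recurrence theorem we can therefore find $x_0\in\Gamma$, a vector $\xi_0$ arbitrarily close to $\nabla\varphi(x_0)$, and $n\geq1$, such that $y_0=y_n(x_0,\xi_0)\in\G\setminus\{x_0\}$ and $\partial_\xi y_n(x_0,\xi_0)$ is invertible. We perturb $\varphi$ three times. Adding a small linear function, we obtain $\nabla\varphi(x_0)=\xi_0$, so the path is admissible. A small change near $y_0$ gives $\nabla\varphi(y_0)\neq q$, and then $b=\nabla_pH(x_0,0)\neq0$ by (\ref{dH}). Lastly, adding $\varepsilon|x-x_0|^2/2$ near $x_0$ leaves $b$ unchanged and adds $\varepsilon b$ to $\nabla_xH(x_0,0)$. So (\ref{twist}) holds for all small $\varepsilon\neq0$.
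\end{proof}

When the whole boundary of a convex domain is used, $\tau$ can be made explicit. For $y\in\partial\Omega$ put
\[
R_\varphi(y)=\max_{x\in\partial\Omega}\big(\varphi(x)+|x-y|\big)-\varphi(y)\,,
\]
and let $\osc$ denote the maximum minus the minimum on $\partial\Omega$.

\begin{theorem}[An explicit bound on the pauses]
\label{t:explicit}
Let $\Omega$ be convex, $\varphi\in C(\partial\Omega)$, and
\begin{equation}
\label{pause}
0<2\tau\leq\osc R_\varphi\,,\qquad T>3D+3\osc\varphi\,.
\end{equation}
Then (\ref{control}) is approximately controllable from $\Sigma=\Sigma_\varphi(\partial\Omega,E)$ for every $\tau$-dense set $E$. If $\varphi=0$, the first condition reads $0<2\tau\leq D-\min_{\partial\Omega}R$, and $T>2D$ is enough.
\end{theorem}
\begin{proof}
Let $R_\varphi$ attain its maximum $R_+$ at $y_+$ and its minimum $R_-$ at $y_-$. Let $x_0$ realize the maximum in the definition of $R_\varphi(y_+)$. Note that $0\leq R_-\leq R_+\leq D+\osc\varphi$.

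Let $F\cap\Sigma=\emptyset$, and suppose that $(x_0,t_0)\in F$ with
\begin{equation}
\label{window}
\osc\varphi<t_0<T-D-2\osc\varphi\,.
\end{equation}
Put $\sigma=t_0-\varphi(x_0)$, and choose
\[
e_0\in E\cap[\sigma,\sigma+\tau]\,,\qquad e_1\in E\cap[\sigma+R_-+\tau,\,\sigma+R_-+2\tau]\,.
\]
Both numbers lie in $[\sigma,\sigma+R_+]$, so the graphs of $\varphi+e_0$ and $\varphi+e_1$ lie in $\Sigma$. For $y\in\overline\Omega$ let
\[
M(y)=\max\{t+|x-y|\,|\,(x,t)\in F\,,\ t\leq\varphi(x)+e_0\}\,.
\]
Since $F$ misses the first graph, the maximum is attained at a point of local maximum on $F$. As in the proof of (\ref{transport}), $(y,M(y))\in F$ for all $y\in\partial\Omega$. On the other hand,
\[
M(y_-)-\varphi(y_-)\leq e_0+R_-\leq e_1\leq\sigma+R_+\leq M(y_+)-\varphi(y_+)\,.
\]
As $\partial\Omega$ is connected, $M=\varphi+e_1$ somewhere, a contradiction. The interval (\ref{window}) is longer than $2D$, so $u=0$ by Corollary \ref{c:john} ii).

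If $\varphi=0$, the same argument excludes $0<t_0<T-D$, and time reversal excludes $D<t_0<T$. For $T>2D$ these intervals cover $(0,T)$, and again $u=0$.
\end{proof}

\section{APPLICATIONS}
We illustrate the theorems in some special geometries. We start with the ball, where simultaneous bursts fail by Proposition \ref{p:ball}.

\begin{corollary}[Ball case]
\label{c:ball}
Let $\Omega$ be the unit ball and $\varphi(x)=\varepsilon x_1$, with $0<\varepsilon\leq1/2$.
\begin{itemize}
\item[i)] If $\tau\leq2\varepsilon$ and $T>6+6\varepsilon$, then (\ref{control}) is approximately controllable from $\Sigma_\varphi(\partial\Omega,E)$ for every $\tau$-dense $E$.
\item[ii)] If $d=3$ and $\tau=2/n>2\varepsilon$ with $n$ an integer, this fails for some $\tau$-dense $E$ and all $T$.
\end{itemize}
In particular the factor $2$ in (\ref{pause}) cannot be lowered.
\end{corollary}
\begin{proof}
Clearly $2-2\varepsilon\leq R_\varphi\leq2+2\varepsilon$. The upper bound is attained at $y=(-1,0,\dots,0)$. The lower bound is attained at the opposite point, because $\sqrt{2-2x_1}\leq2-(1+x_1)/2$. So $\osc R_\varphi=4\varepsilon$, and Theorem \ref{t:explicit} gives i).

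For ii), let $E$ be a thin neighborhood of $\tau\Z$. Then no point is active at the times close to $\tau/2+2\Z$. Let $h\neq0$ be smooth, $2$-periodic and supported close to $1+\tau/2+2\Z$. The mild solution $u=(h(t+|x|)-h(t-|x|))/|x|$ has $\partial_\nu u=2h'(t+1)$, so it is not observed.
\end{proof}

Any eccentricity changes the situation of the disc completely.

\begin{corollary}[Ellipse case]
\label{c:ellipse}
Let $\Omega$ be bounded by an ellipse which is not a circle, and let $\Gamma$ be any nonempty open arc. There exist $T,\tau>0$ such that (\ref{control}) is approximately controllable from $\Gamma\times(E\cap(0,T))$ for every $\tau$-dense $E$.
\end{corollary}
\begin{proof}
We check (\ref{twist}) with $\varphi=0$. Parametrize the ellipse by $(A_1\cos x,A_2\sin x)$, with $c^2=A_1^2-A_2^2>0$, and let $p$ be the momentum conjugate to $x$. The billiard map $\beta$ preserves area and the integral $J=p^2+c^2\cos^2x$ (see \cite[Chapters 3 and 4]{Tabachnikov}). For $0<J<c^2$ a level set consists of two ovals, each invariant under $\beta^2$. If $\vartheta\in\R/\Z$ is the angle variable of the Hamiltonian flow of $J$, then
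\[
\beta^2(J,\vartheta)=(J,\vartheta+\rho(J))\,,
\]
with $\rho$ analytic. As $J\to c^2$ the period of this flow diverges, while $\beta^2$ maps each arc of the separatrix to itself. Hence $\rho\to0$ modulo $1$. Since $\beta^2$ is not the identity, $\rho$ is not constant.

So we can choose $x_0\in\Gamma$ such that, at $(x_0,0)$, we have $\partial_xJ\neq0$, $\rho'\neq0$, and $\rho$ is irrational. The orbit $(y_n,q_n)=\beta^{2n}(x_0,0)$ is then dense in its oval. It returns infinitely often to a fixed compact arc of the oval on which $y\in\Gamma$ and $q\neq0$. On this arc $\partial_\vartheta y\neq0$.

At $(x_0,0)$ we have $\partial_pJ=0$, hence $\partial_p\vartheta\neq0$. Along the returns, therefore,
\[
\partial_py_n=\partial_\vartheta y\;\partial_p\vartheta\neq0\,,\qquad
\partial_xy_n=n\,\rho'\,\partial_xJ\;\partial_\vartheta y+O(1)\,.
\]
For a late return both are nonzero. By (\ref{dH}), $\partial_xH\,\partial_pH=q_n^2\,\partial_xy_n\,\partial_py_n\neq0$.
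\end{proof}

Next we consider the two kinds of example studied in \cite{AAL1}, a rotating arc and the hexagon.

\begin{corollary}[Rotating arc]
Let $\Omega$ be a plane domain with connected boundary, not of constant width, and let $T>2D$. There exists $V$ with the following property. If a point runs continuously around $\partial\Omega$, in a fixed direction and with speed at least $V$, then (\ref{control}) is approximately controllable from every open $\Sigma$ containing its trajectory for $0<t<T$.
\end{corollary}
\begin{proof}
Take $\tau$ from Theorem \ref{t:alternating} and Proposition \ref{p:chords}, with two small arcs $\Gamma_0,\Gamma_1$. Let $V\tau$ be twice the length of $\partial\Omega$. In any time interval of length $\tau$ the point crosses both arcs entirely, so $\Sigma$ sweeps them.
\end{proof}

\begin{corollary}[Hexagon case]
Let $\Omega$ be a regular hexagon of side $1$, and let $T>4$. Then (\ref{control}) is approximately controllable:
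\begin{itemize}
\item[i)] from (\ref{Sigma alt}), if $\Gamma_0,\Gamma_1$ are neighborhoods of two opposite vertices and $\tau$ is small enough;
\item[ii)] from $\partial\Omega\times(E\cap(0,T))$, if $E$ is $\tau$-dense with $\tau=1-\sqrt{13}/4$.
\end{itemize}
\end{corollary}
\begin{proof}
For i), let $x_0$ be the first vertex, and let $y_0$ be interior to a side and close to the second vertex. Then $x_0$ is the only farthest point from $y_0$, so $(x_0,y_0)$ is a one-way chord, and $R(x_0)=2$. For ii), use Theorem \ref{t:explicit}: here $D=2$, and $\min_{\partial\Omega}R=\sqrt{13}/2$ is attained at the midpoints of the sides.
\end{proof}

The following example shows that the time in Theorem \ref{t:alternating} cannot be lowered in general.

\begin{corollary}[Triangle case]
Let $P$ be an acute vertex of a triangle $\Omega$, and let $\Gamma$ be a neighborhood of $P$ in $\partial\Omega$. If $T>2R(P)$ and $\tau$ is small enough, then (\ref{control}) is approximately controllable from $\Gamma\times(E\cap(0,T))$ for every $\tau$-dense $E$. If $T<2R(P)$ and $\Gamma$ is small enough, this fails even for $E=\R$.
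\end{corollary}
\begin{proof}
Take $x_0\neq P$ on a side, close to $P$. The normal at $x_0$ meets the adjacent side obliquely, at a point $y_0$ close to $P$. Theorem \ref{t:alternating} applies with $\Gamma_0=\Gamma_1=\Gamma$. For the second claim, prescribe at time $T/2$ data supported near a vertex farthest from $P$. The solution does not reach $\Gamma$ during $(0,T)$.
\end{proof}

Lastly, in some domains three bursts are enough.

\begin{proposition}[Three bursts]
Let $\Omega$ be convex. Assume that the smallest closed ball containing $\Omega$ has radius $r$ and center on $\partial\Omega$, as for a half ball or a right or obtuse triangle. Then (\ref{control}) is approximately controllable from every open $\Sigma$ containing $\partial\Omega\times\{t_0-r,\,t_0,\,t_0+r\}$ for some $t_0$.
\end{proposition}
\begin{proof}
Let $F\cap\Sigma=\emptyset$ and $u\neq0$. By Corollary \ref{c:john} i), the support $K$ of $(u(t_0),u_t(t_0))$ is a nonempty compact subset of $\Omega$. The function $y\mapsto\max_{x\in K}|x-y|$ is less than $r$ at the center of the ball. By the minimality of $r$, it is at least $r$ somewhere on $\partial\Omega$. So it equals $r$ at some $y\in\partial\Omega$. Let $x_*\in K$ realize this maximum, and let $\omega=(y-x_*)/r$.

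A normal to the support of a distribution lies in its analytic wave front set \cite[Theorem 8.5.6]{Hormander}. Hence $(x_*,\omega)$ lies in that of $u(t_0)$ or of $u_t(t_0)$. By the rule for restrictions \cite[Theorem 8.5.1]{Hormander}, $u$ is singular at $(x_*,t_0)$ in one of the directions $\pm\omega$. The corresponding ray runs inside $\Omega\times\R$ up to $(y,t_0\pm r)$. This point then belongs to $F\cap\Sigma$, a contradiction.
\end{proof}

\section{CONCLUSIONS}
In dimension $d\geq2$, frequent bursts of arbitrarily small duration give approximate controllability in the following situations.
\begin{itemize}
\item Two patches lie at the ends of a one-way chord $(x_0,y_0)$, and $T>2R(x_0)$. Such a chord exists in all convex domains and all plane $C^2$ domains with connected boundary, except possibly the bodies of constant width. See Theorem \ref{t:alternating} and Proposition \ref{p:chords}.
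\item One arbitrary patch is used, $T$ is large, and either $\Omega$ is convex and analytic and the delay is generic, or $\Omega$ is a noncircular ellipse. See Theorem \ref{t:generic} and Corollary \ref{c:ellipse}.
\item The whole boundary of a convex domain is used and (\ref{pause}) holds. The constant in this bound on the pauses is sharp. See Theorem \ref{t:explicit} and Corollary \ref{c:ball}.
\end{itemize}
Two questions remain open. We do not know whether the bodies of constant width other than the ball are true exceptions. Also, our proofs are qualitative, and give no estimate of the cost of the control as the bursts shrink.

\end{document}
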